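# THE POSSIBLE SETS OF EXACT PENALTY COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the set of coefficient vectors, one coefficient per constraint, for which a given solution of a continuously differentiable program is a local minimum of the $\ell_1$ penalty function. Lasserre located this set, up to its boundary, for linearly independent constraints. For an arbitrary nonempty multiplier set, and with the number of variables left free, we determine which sets occur: globally up to closure, and exactly on each cell of a finite partition. If the multiplier set has dimension $k$, exactness of a generic vector is decided by relaxing $k$ constraints at a time. For inequality constraints we find the exact worst case number of such tests. For quadratic problems with a Lagrangian saddle point and the Mangasarian–Fromovitz condition, every compact convex semialgebraic set of coefficients, enlarged by the orthant, occurs as a projection. In the same class the least exact single coefficient is NP-hard to approximate.

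Key Words: Nonlinear programming, exact penalty functions, nonunique Lagrange multipliers, lower bounds, semialgebraic sets.

## I. Introduction

This paper asks how far Lagrange multipliers can determine the coefficients of an exact penalty function. Lasserre [1] attaches a coefficient $c_i$ to each constraint. At a local minimum with linearly independent active gradients, he finds that $c_i\ge|\lambda_i|$ is necessary for exactness and, under an assumption on the Hessians, that $c_i>|\lambda_i|$ is sufficient. Thus the set $E$ of exact vectors is an orthant, apart from its boundary. He suggests that weaker constraint qualifications would do for the sufficient condition.

The convex case is due to Bertsekas [2]. Charalambous [3] and Han and Mangasarian [4] obtain sufficient coefficients from second order sufficient conditions. Ioffe [5], Bonnans [6] and Burke [7] treat nonunique multipliers and the relation with calmness. Dolgopolik expresses the least single coefficient as an upper limit of difference quotients [8], and studies the existence and updating of vector coefficients [9]. These works give bounds and criteria for a given problem. To our knowledge they leave open which sets $E$ are possible.

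In section II we prove a restriction on $E$ which needs no constraint qualification. If the multiplier set has dimension $k$, then outside finitely many hyperplanes the coefficients interact only $k$ at a time, beyond the requirement that they dominate a multiplier. Lasserre's orthant is the case $k=0$. For $k=1$ the closure of $E$ is still a polyhedron.

In section III we construct smooth problems showing that these interactions are otherwise arbitrary. This classifies the sets $E$ for each multiplier set, and shows that the size and number of the tests of section II are optimal for inequality constraints. It also shows that the weaker qualifications suggested in [1] are not enough.

In section IV we turn to quadratic problems which satisfy the Mangasarian–Fromovitz condition and have a saddle point. We characterize the coordinate projections of $E$ for a class of such problems, and deduce that $E$ need not have any semidefinite representation. For a subclass with $p$ constraints, the multipliers give the least single coefficient within a factor $p$, and we show that the factor $(1-\varepsilon)p$ is NP-hard to achieve. A three-variable example closes the paper.

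## II. Exactness and the Dimension of the Multiplier Set

The problem is

$$(P)\qquad \min f(x)\quad\text{subject to}\quad h_i(x)=0\ \ (1\le i\le m),\qquad h_i(x)\le0\ \ (m<i\le p).$$

All functions are continuously differentiable near a feasible point $x^*$. Inactive constraints play no part locally and are discarded. We normalize so that $x^*=0$, $f(0)=0$ and $h_i(0)=0$ for all $i$.

### II.1. Notations and Definitions

Put $\psi_i(t)=|t|$ for $i\le m$ and $\psi_i(t)=t_+=\max(t,0)$ for $i>m$. For $c\in R^p_+$ let

$$F(x,c)=f(x)+\sum_{i=1}^p c_i\psi_i(h_i(x)).$$

The vector $c$ is *exact* if $0$ is a local minimum of $F(\cdot,c)$, and $E$ is the set of exact vectors. If $E\ne\emptyset$, then $0$ is a local minimum of (P). We write $c'>c$ when the inequality is strict in every coordinate.

Let $a_0=\nabla f(0)$, $a_i=\nabla h_i(0)$ and $L(x,\lambda)=f(x)+\sum\lambda_ih_i(x)$. Define

$$\Lambda=\Big\{\lambda \;\Big|\; a_0+\sum\lambda_ia_i=0,\ \ \lambda_i\ge0\ (i>m)\Big\},$$

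$$B(c)=\{\lambda\mid |\lambda_i|\le c_i\ \ \forall i,\ \ \lambda_i\ge0\ (i>m)\},\qquad \Lambda(c)=\Lambda\cap B(c),$$

$$\theta(b,c)=\max\{\langle b,\lambda\rangle\mid\lambda\in\Lambda(c)\}\qquad(\max\emptyset=-\infty).$$

We have

$$F(x,c)=\max_{\lambda\in B(c)}L(x,\lambda),\tag{1}$$

and linear programming duality gives, for every $b\in R^p$,

$$\inf_u\Big[\langle a_0,u\rangle+\sum c_i\psi_i(b_i+\langle a_i,u\rangle)\Big]=\theta(b,c).\tag{2}$$

**Tests.** Let $S\subset\{1,\dots,p\}$. The vector $c$ *passes the test* $S$ if $0$ is a local minimum of $F(\cdot,c)$ among the points which satisfy all the constraints outside $S$. (This is partial penalization, as used for instance in [10].) The outcome depends only on $c_S=(c_i)_{i\in S}$, and we let $E_S\subset R^S_+$ be the set of $c_S$ which pass.

If $c$ passes $S$, then $c$ passes every subset of $S$, and every larger vector passes $S$. The test $\emptyset$ asks whether $0$ is a local minimum of (P).

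**Patterns.** A *pattern* is a vector $\sigma\in\{-1,0,1\}^p$ with $\sigma_i\ge0$ for $i>m$. We say that $c$ *admits* $\sigma$ if some $\lambda\in\Lambda(c)$ satisfies $\lambda_i=\sigma_ic_i$ whenever $\sigma_i\ne0$. The supports of the admitted patterns form the family $\Sigma(c)$.

### II.2. Theorem 1 (Reduction to tests)

*A vector $c\in R^p_+$ is exact if and only if $\Lambda(c)\neq\emptyset$ and $c$ passes every test $S\in\Sigma(c)$.*

**Proof.** An exact vector passes all tests. The directional derivatives of $F(\cdot,c)$ at $0$ are then nonnegative, so (2) with $b=0$ gives $\Lambda(c)\ne\emptyset$.

For the converse we use a perturbation in the manner of Ekeland [11], and read a multiplier off the violated constraints as in [12]. Let $\mu\in\Lambda(c)$, and suppose that $x_j\to0$ with $F(x_j,c)<0$. Put

$$r_j=\|x_j\|,\qquad \eta_j=-\min\{F(x,c)\mid\|x\|\le2r_j\}>0 .$$

By (1), $F(x,c)\ge L(x,\mu)=o(\|x\|)$. Hence $\eta_j/r_j\to0$.

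Minimize $F(x,c)+\eta_j\|x-x_j\|^2/r_j^2$ on the ball $\|x-x_j\|\le r_j$. This function is negative at the center and nonnegative on the boundary. So it has an interior minimum $z_j$, with $F(z_j,c)<0$ and $z_j\to0$.

The first order condition for the maximum function (1) gives $\lambda^j\in B(c)$ such that

$$L(z_j,\lambda^j)=F(z_j,c),\qquad \|\nabla_xL(z_j,\lambda^j)\|\le2\eta_j/r_j .$$

The equality forces $\lambda^j_i=c_i\operatorname{sign}h_i(z_j)$ for every constraint violated at $z_j$.

Pass to a subsequence on which the set $S$ of violated constraints and their signs are constant, and $\lambda^j\to\lambda$. Then $\lambda\in\Lambda(c)$, and $\lambda$ shows that $S\in\Sigma(c)$. The points $z_j$ show that $c$ fails the test $S$. Q.E.D.

From now on $\Lambda\neq\emptyset$. Let $A$ be its affine hull and $k=\dim A$. Call $c$ *generic* if $c>0$ and no $\lambda\in A$ satisfies $|\lambda_i|=c_i$ for $k+1$ indices. The projection of $A$ on any $k+1$ coordinates lies in a hyperplane. So the nongeneric vectors lie in finitely many hyperplanes.

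For $1\le k<N$ put

$$U(N,k)=\binom{N-\lceil k/2\rceil}{\lfloor k/2\rfloor}+\binom{N-\lfloor k/2\rfloor-1}{\lceil k/2\rceil-1}.$$

By McMullen's upper bound theorem [13], a $k$-dimensional polytope with at most $N$ facets has at most $U(N,k)$ vertices. The duals of cyclic polytopes are simple and attain the bound.

### II.3. Theorem 2 ($k$ constraints at a time)

*Assume $\Lambda(c)\ne\emptyset$.*

*(a) If $c$ is generic, it is exact if and only if it passes all tests of size $k$.*

*(b) If $c$, generic or not, passes all tests of size $k$, then every $c'>c$ is exact.*

*(c) If $1\le k<p$, then in (a) it is enough to use a list of at most $U(p+m,k)$ tests of size $k$, which depends only on $m$, $\Lambda$ and $c$.*

**Proof.** For generic $c$ the members of $\Sigma(c)$ have at most $k$ elements, so (a) follows from Theorem 1. For (b), apply (a) to a generic vector between $c$ and $c'$.

For (c), consider the polyhedron

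$$\Pi=\{\lambda\in A\mid \lambda_i\le c_i\ \ \forall i,\ \ -\lambda_i\le c_i\ (i\le m)\}\supset\Lambda(c).$$

It contains no line, so each nonempty face contains a vertex. Each member of $\Sigma(c)$ therefore lies in the set of indices tight at some vertex. By genericity exactly $k$ inequalities are tight at a vertex, and they have distinct indices. It remains to count the vertices.

In coordinates on $A$ write $\Pi=\{z\in R^k\mid\langle\alpha_l,z\rangle\le\beta_l,\ l\le N\}$, where $N=p+m>k$. Consider the cone

$$\{(z,z_0)\in R^{k+1}\mid\langle\alpha_l,z\rangle\le\beta_lz_0,\ l\le N\}.$$

If $v$ is a vertex of $\Pi$, then at $(v,1)$ exactly $k$ inequalities are tight, they are independent, and at least one other is strict. Hence the cone has interior points, and its defining rows have rank $k+1$. It is thus the cone over a $k$-dimensional polytope with at most $N$ facets. Distinct vertices of $\Pi$ give distinct extreme rays, so there are at most $U(N,k)$ of them. Q.E.D.

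### II.4. Consequences

If $k=0$ and $0$ is a local minimum, Theorems 1 and 2 say that $c_i\ge|\lambda_i|$ for all $i$ is necessary and $c_i>|\lambda_i|$ for all $i$ is sufficient. This is the classical case, and it contains Theorems 2 and 3 of [1].

If $k=1$, put $\tau_i=\inf E_{\{i\}}\in[0,\infty]$. By (b),

$$\overline E=\{c\in R^p_+\mid\Lambda(c)\ne\emptyset,\ \ c_i\ge\tau_i\ \ \forall i\},$$

which is a polyhedron, possibly empty.

For any $k$, part (b) shows that $E\ne\emptyset$ if and only if $E_S\neq\emptyset$ for every $S$ of size $k$.

*Note.* Genericity is needed in (a). For $p\ge2$, minimize $-\sum x_i-\prod x_i$ subject to $x_i\le0$, $i=1,\dots,p$. Here $k=0$. For $c=(1,\dots,1)$ we have $F=\sum(-x_i)_+-\prod x_i$. This vector passes every test of size $p-1$ and is not exact.

## III. The Sets Which Occur

### III.1. Definitions

Fix $m$, $p$ and a nonempty multiplier set $\Lambda$. Let $\mathcal P(\Lambda)$ be the class of problems, in any number of variables, which have this multiplier set at the origin.

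For a nonempty set $W\subset R^p\times R$ put

$$G(W)=\{c\in R^p_+\mid\theta(b,c)\ge s\ \text{ for all }(b,s)\in W\}.$$

In words, the box $B(c)$ must meet each of the caps $\Lambda\cap\{\langle b,\lambda\rangle\ge s\}$. Each such condition defines the projection of a polyhedron, so $G(W)$ is closed and convex.

Two vectors lie in the same *cell* if they admit the same patterns. There are finitely many cells, and they are the same for all problems of $\mathcal P(\Lambda)$. On a cell, $\Lambda(c)$ is either always empty or never empty.

A set $K\subset R^S_+$ is *admissible* if it is convex, contains $K+R^S_+$, and is a countable union of closed sets.

### III.2. Lemma 1 (Construction)

*For every sequence of nonempty sets $W_j\subset R^p\times R$ there is a $C^\infty$ problem in $\mathcal P(\Lambda)$ for which*

$$E=\{c\mid c\in G(W_j)\ \text{for all large } j\}.$$

**Proof.** Let $(b^{jl},s^{jl})_{l\ge1}$ be a dense sequence in $W_j$. It defines the same set $G(W_j)$, because $\theta(\cdot,c)$ is continuous or identically $-\infty$.

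In the plane, with polar coordinates $(r,\phi)$, choose a closed disc $D_j$ inside the sector $0<r<1/j$, $1/(j+1)<\phi<1/j$. Inside $D_j$ choose pairwise disjoint closed discs $D_{jl}$, $l\ge1$.

Let $\beta_{jl}\ge0$ be a nonzero $C^\infty$ function supported in $D_{jl}$. Scale it so that the derivatives of order at most $j+l$ of the map $y\mapsto\beta_{jl}(y)(b^{jl},s^{jl})$ are bounded by $2^{-j-l}$. With vectors $a_0,\dots,a_p$ defining $\Lambda$, put

$$f(x,y)=\langle a_0,x\rangle-\sum_{j,l}s^{jl}\beta_{jl}(y),\qquad h_i(x,y)=\langle a_i,x\rangle+\sum_{j,l}b_i^{jl}\beta_{jl}(y).$$

The series converge uniformly with all their derivatives, and these all vanish at $y=0$. So the problem is $C^\infty$ and belongs to $\mathcal P(\Lambda)$.

If $\beta=\beta_{jl}(y)>0$, then

$$F((\beta u,y),c)=\beta\Big[\langle a_0,u\rangle+\sum c_i\psi_i(b^{jl}_i+\langle a_i,u\rangle)-s^{jl}\Big].\tag{3}$$

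Suppose $c\in G(W_j)$ for all $j\ge j_0$. Then $\Lambda(c)\ne\emptyset$, so by (2) we have $F\ge0$ wherever all the $\beta_{jl}$ vanish. By (2) and (3), $F\ge0$ also where $\beta_{jl}>0$ with $j\ge j_0$. The discs $D_j$ with $j<j_0$ stay away from the origin. Hence $c$ is exact.

Suppose instead that $c\notin G(W_j)$ for infinitely many $j$. For each such $j$, (2) gives $l$ and $u$ for which the bracket in (3) is negative. Choose $y\in D_{jl}$ with $\beta_{jl}(y)>0$ and $\beta_{jl}(y)\|u\|\le1/j$. We obtain points tending to the origin at which $F<0$. Q.E.D.

### III.3. Theorem 3 (All closures)

*A nonempty set is the closure of $E$ for some problem of $\mathcal P(\Lambda)$ if and only if it has the form $G(W)$. In that case it equals $E$ for a $C^\infty$ problem of $\mathcal P(\Lambda)$.*

**Proof.** Lemma 1 with $W_j=W$ realizes $G(W)$.

Conversely, take a problem with $E\ne\emptyset$. Let $W$ consist of the pairs $(b,s)$ such that $\theta(b,\bar c)\ge s$ for all $\bar c\in E$. Then $(0,0)\in W$ and $\overline E\subset G(W)$.

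Let $c\in R^p_+\setminus\overline E$. Choose $c'>c$ outside $E$, and $x_j\to0$ with $F(x_j,c')<0$. Put $\delta_j=-f(x_j)$, so that $\delta_j>0$ and $\delta_j\to0$. Define

$$b^j_i=h_i(x_j)/\delta_j\ \ (i\le m),\qquad b^j_i=(h_i(x_j))_+/\delta_j\ \ (i>m).$$

Then $\sum c'_i|b^j_i|<1$. Along a subsequence $b^j\to b$, with $\sum c_i'|b_i|\le1$. Since $c'>c$,

$$\theta(b,c)\le\sum c_i|b_i|<1 .$$

For $\bar c\in E$ and any $u$, continuous differentiability and the monotonicity of $t_+$ give

$$0\le\limsup_j\frac{F(x_j+\delta_ju,\bar c)}{\delta_j}\le-1+\langle a_0,u\rangle+\sum\bar c_i\psi_i(b_i+\langle a_i,u\rangle).$$

By (2), $\theta(b,\bar c)\ge1$. Hence $(b,1)\in W$ and $c\notin G(W)$. Q.E.D.

On a single cell the description is more explicit, and it includes the boundary.

### III.4. Theorem 4 (All sets on a cell)

*Let $\Gamma$ be a cell on which $\Lambda(c)\neq\emptyset$, and let $\Sigma$ be the family of nonempty supports of its patterns. A nonempty set equals $E\cap\Gamma$ for some problem of $\mathcal P(\Lambda)$ if and only if it has the form*

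$$\{c\in\Gamma\mid c_S\in K_S\ \text{ for all }S\in\Sigma\}$$

*with admissible sets $K_S$. The problem can be taken $C^\infty$.*

**Proof.** By Theorem 1, a nonempty $E\cap\Gamma$ has this form with $K_S=E_S$. The vectors $c_S$ which pass the test $S$ on the ball of radius $1/j$ form a closed convex set, stable under addition of $R_+^S$. These sets increase with $j$ and their union is $E_S$. So $E_S$ is admissible.

Conversely, write each $K_S$ as a union of nonempty compact sets $C_1,C_2,\dots$, and put

$$K_S^j=\operatorname{conv}(C_1\cup\dots\cup C_j)+R^S_+ .$$

These closed convex sets increase to $K_S$. By separation, $K^j_S$ is the intersection of the half-spaces $\langle w,c_S\rangle\ge s$, with $w\in R_+^S$, which contain it.

For every pattern $\sigma$ of $\Gamma$ with support $S\in\Sigma$, and every such half-space, form the pair $(b,s)$ with $b_i=\sigma_iw_i$ on $S$ and $b_i=0$ elsewhere. Let $W_j$ consist of these pairs and $(0,0)$.

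A vector $c\in\Gamma$ admits $\sigma$, so $\theta(b,c)=\langle w,c_S\rangle$. Thus $c\in G(W_j)$ if and only if $c_S\in K_S^j$ for all $S\in\Sigma$. Since $\Sigma$ is finite, Lemma 1 gives the required problem. Q.E.D.

For instance, let $m=0$, $p=k+1$, and let $\Lambda$ be the unit simplex. The region $c_1+\dots+c_k<1<c_{k+1}$ lies in one cell, and $\{1,\dots,k\}\in\Sigma$. On this region exactness can be any admissible condition on $(c_1,\dots,c_k)$.

*Note.* Section III of [1] allows general penalty terms with finite slopes $c_i$ at $0^+$. Near $0$ these lie between $(c_i-\varepsilon)t_+$ and $(c_i+\varepsilon)t_+$. Such a penalty is therefore exact if $c$ is interior to $E$, and not exact if $c\notin\overline E$. Changing the penalty terms affects only the boundary.

### III.5. Theorem 5 (Lower bound on the tests)

*Let $m=0$ and $1\le k<p$. There are a bounded multiplier set $\Lambda$ of dimension $k$, a generic $c$ with $\Lambda(c)\ne\emptyset$, and $U(p,k)$ distinct sets $S$ of size $k$ with the following property. For each of these $S$ there is a $C^\infty$ problem in $\mathcal P(\Lambda)$ for which $c$ fails the test $S$ and passes every test not containing $S$.*

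Thus tests of size less than $k$ do not decide exactness. Nor does any list of fewer than $U(p,k)$ tests of size $k$ chosen from $\Lambda$ and $c$. This matches Theorem 2(c) exactly. In these problems the origin is a local minimum, and the Mangasarian–Fromovitz condition holds because $\Lambda$ is nonempty and bounded.

**Proof.** Let $\Pi=\{z\in R^k\mid\langle\alpha_i,z\rangle\le1,\ i\le p\}$ be dual to a cyclic polytope. For $k=1$ take $(\alpha_1,\dots,\alpha_p)=(1,-1,0,\dots,0)$. There are $U(p,k)$ vertices, each with exactly $k$ tight inequalities.

Choose $M$ so that $M+\langle\alpha_i,z\rangle>0$ on $\Pi$ for all $i$. Let $A$ be the image of the injective map $z\mapsto(M+\langle\alpha_i,z\rangle)_{i\le p}$. Like any affine subspace, $A$ is the solution set of a system $a_0+\sum\lambda_ia_i=0$. The set $\Lambda=A\cap R^p_+$ is the image of $-M\Pi$, so it is bounded and has dimension $k$.

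For $c$ in a small open neighborhood of $(M+1,\dots,M+1)$, the set $\Lambda(c)$ is the image of the polytope $\{z\mid\langle\alpha_i,z\rangle\le c_i-M\ \forall i\}$. Its vertices have the same tight sets as those of $\Pi$. Fix a generic $c$ in this neighborhood, and $\varepsilon>0$ such that all the vectors $c+\varepsilon e_i$ remain in it. Here $e_i$ is the $i$-th unit vector.

Let $S$ be the tight set of a vertex. By Lemma 1 there is a problem with

$$E=\Big\{c'\;\Big|\;\max_{\lambda\in\Lambda(c')}\sum_{i\in S}\lambda_i\ge\sum_{i\in S}c_i+\varepsilon\Big\}.$$

Then $c\notin E$, while $c+\varepsilon e_i\in E$ for every $i\in S$.

If $S'\not\supset S$, choose $i\in S\setminus S'$. The exact vector $c+\varepsilon e_i$ agrees with $c$ on $S'$, so $c$ passes $S'$. By Theorem 2(a), $c$ fails some test of size $k$, and this can only be $S$. Q.E.D.

### III.6. Constraint Qualifications

The note after Theorem 2 of [1] proposes to replace linear independence by the first and second order constraint qualifications. We take these in the sense of [14]:

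- Every direction satisfying the linearized constraints is tangent to a differentiable feasible arc.
- Every direction orthogonal to all the active gradients is tangent to a twice differentiable arc on which all the active constraints vanish.

The other hypothesis of that theorem, (ii), asks that in each nonzero direction of the second kind some constraint have a nonzero second derivative.

**Proposition.** *There is a $C^\infty$ problem with two inequality constraints and a local minimum at which both qualifications, hypothesis (ii) and the Mangasarian–Fromovitz condition hold, and for which*

$$\Lambda=\{\lambda\ge0\mid\lambda_1+\lambda_2=1\},\qquad E=[1,\infty)^2 .$$

*In particular, $\lambda+(\tfrac14,\tfrac14)$ is not exact for any multiplier $\lambda$.*

**Proof.** Apply the construction of Lemma 1 with $x\in R$, $a_0=1$, $a_1=a_2=-1$ and $W_j=\{(e_1,1),(e_2,1)\}$. This gives the stated $\Lambda$ and $E$.

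A ray from the origin of the $y$-plane meets at most one disc $D_j$. So along every ray the constraints are linear near the origin, and the rays serve as the arcs in both qualifications.

Now compose all the functions with $(x,y)\mapsto(x+x^2+\|y\|^2,y)$. This local diffeomorphism has derivative $I$ at the origin, and it preserves $\Lambda$, $E$ and the qualifications. Both constraint Hessians become $-2I$, so (ii) holds. Q.E.D.

## IV. Quadratic Problems

The construction of section III uses flat functions and minima which are not isolated. We now consider quadratic problems in the variables $(y,t)\in R^N\times R$:

$$(Q)\qquad\min\ g_0(y)+d_0t\quad\text{subject to}\quad g_i(y)-d_it\le0,\quad i=1,\dots,p.$$

The $g_i$ are quadratic forms and all $d_i$ are positive. Thus $\Lambda=\{\lambda\ge0\mid\sum d_i\lambda_i=d_0\}$. As part of the definition of (Q), we require that $g_0+\sum\bar\lambda_ig_i$ be positive definite for some $\bar\lambda\in\Lambda$.

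The origin is then the only solution, and it forms a saddle point with $\bar\lambda$, as in Proposition 2 of [1]. The second order sufficient condition and the Mangasarian–Fromovitz condition both hold.

The substitution $(y,t)\mapsto(ry,r^2t)$ multiplies $F$ by $r^2$. So $c$ is exact if and only if $F(\cdot,c)\ge0$ everywhere. By (2), with $g=(g_1,\dots,g_p)$,

$$E=\{c\in R_+^p\mid g_0(y)+\theta(g(y),c)\ge0\ \text{ for all }y\}.\tag{4}$$

### IV.1. Lemma 2 (Equations with a linear error bound)

*Let $Y$ be a nonempty compact semialgebraic set. There are polynomial maps $\pi$ and $\varphi$ on some Euclidean space such that $X=\varphi^{-1}(0)$ is compact, $\pi(X)=Y$, and $\operatorname{dist}(z,X)=O(\|\varphi(z)\|)$ on every bounded set.*

**Proof.** We use two published results.

- A closed semialgebraic set is a finite union of sets defined by finitely many nonstrict polynomial inequalities [15, Theorem 2.7.2].
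- For an irreducible real algebraic set $V$, there are a nonsingular real algebraic set $V'$ and a proper regular map $V'\to V$ whose image contains all nonsingular points of $V$ (Hironaka [16]; see [17, Chapter 2]).

Replace each inequality $\chi\ge0$ by an equation $\chi=u^2$ in a new variable. This writes $Y$ as a finite union of projections of compact algebraic sets. Resolve their irreducible components, and repeat on the singular loci, which have smaller dimension. Then $Y$ is the union of the images of finitely many compact nonsingular algebraic sets under regular maps.

Replace each of these sets by the graph of its map, which is again compact, algebraic and nonsingular. Place the graphs in disjoint parallel affine subspaces of one Euclidean space, so that all the maps become one coordinate projection $\pi$. Let $X$ be their union, and let the components of $\varphi$ generate the ideal of $X$.

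By nonsingularity, near each of its points $X$ is the zero set of some components of $\varphi$ with independent gradients. The inverse function theorem gives the estimate near that point. Compactness extends it to bounded sets. Q.E.D.

### IV.2. Theorem 6 (All semialgebraic sets)

*A set $K\subset R^q_+$ is the projection of $E$ on the first $q$ coordinates, for some problem (Q), if and only if $K=K_0+R^q_+$ with $K_0$ nonempty, compact, convex and semialgebraic. In that case the problem can be chosen so that*

$$K\times[1,\infty)^{p-q}\subset E\subset K\times R_+^{p-q}.\tag{5}$$

**Proof.** By (4), $E$ is closed, convex and semialgebraic, and it contains $\bar\lambda$. Truncating the coordinates of $c$ at $\max_id_0/d_i$ does not change $\Lambda(c)$. So $E$ is the sum of a compact convex semialgebraic set and the orthant, and so are its coordinate projections.

Conversely, let $K_0$ be given, and put

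$$Y=\Big\{(w,s)\;\Big|\; w\in R^q_+,\ \sum w_i=1,\ \ 0\le s\le\langle w,c\rangle\ \text{ for all }c\in K_0\Big\}.$$

This set is nonempty, compact and semialgebraic. By separation,

$$K=\{c\in R_+^q\mid\langle w,c\rangle\ge s\ \text{ for all }(w,s)\in Y\}.$$

Apply Lemma 2 and write $\pi(z)=(w(z),s(z))$. Replace $w_q$ by $1-\sum_{i<q}w_i$. This changes nothing on $X$ and makes $\sum w_i=1$ identically.

*Step 1: quadratic forms.* We use the standard device of one variable for each monomial. Let $\nu\ge1$ bound the degrees of $\pi$ and $\varphi$. Let $v(z)=(z^\alpha)_{|\alpha|\le\nu}$, and take variables $y=(y_\alpha)_{|\alpha|\le\nu}$, with $y_0$ corresponding to the constant monomial.

To a polynomial $\chi=\sum\chi_\alpha z^\alpha$ associate the form $\hat\chi(y)=y_0\sum\chi_\alpha y_\alpha$. Put

$$g_0=-\hat s,\qquad g_i=\hat w_i\quad(1\le i\le q),$$

so that $\sum_{i=1}^qg_i=y_0^2$.

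Let $\rho=\max_X\|v(z)\|^2$. Let $\gamma_1=\|y\|^2-\rho y_0^2$, and let $\gamma_2,\dots,\gamma_r$ list the forms

$$\pm\hat\varphi_l,\qquad \pm(y_0y_{\alpha+e_j}-y_\alpha y_{e_j})\quad(|\alpha|<\nu).$$

Put $V(y)=\sum_j(\gamma_j(y))_+$. Then $V(v(z))=0$ for $z\in X$.

*Step 2: an estimate.* We claim that for some $C>0$,

$$g_0(y)+\sum_{i=1}^qc_ig_i(y)\ge-CV(y)\qquad\text{for all }y\text{ and all }c\in K_0.\tag{6}$$

If $\|y\|^2\ge2\rho y_0^2$, then $V(y)\ge\|y\|^2/2$, and (6) holds because $K_0$ is bounded.

Otherwise, by homogeneity, we may assume $y_0=1$ and $\|y\|^2<2\rho$. Put $z_j=y_{e_j}$. Induction on $|\alpha|$ gives $|y_\alpha-z^\alpha|=O(V(y))$. Since $|\hat\varphi_l(y)|\le V(y)$, it follows that $\|\varphi(z)\|=O(V(y))$.

Lemma 2 now gives $z'\in X$ with $\|z-z'\|=O(V(y))$, and hence $\|y-v(z')\|=O(V(y))$. At $v(z')$ the left side of (6) equals $\langle w(z'),c\rangle-s(z')\ge0$. It is Lipschitz on bounded sets, uniformly for $c\in K_0$. This proves (6).

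*Step 3: the problem.* Let $p=q+r+1$. Put $g_{q+j}=C\gamma_j$ for $j\le r$, and $g_p=0$. Take $d_0=d_p=T$ with $T$ large, and all other $d_i=1$.

Choose $\kappa>0$ so that $g_0+\kappa\|y\|^2$ is positive definite. Put

$$\bar\lambda_i=\kappa\rho\ \ (i\le q),\qquad\bar\lambda_{q+1}=\kappa/C,\qquad\bar\lambda_p=1-(q\kappa\rho+\kappa/C)/T,$$

and let the other coordinates vanish. For large $T$ we have $\bar\lambda\in\Lambda$. Its Lagrangian is $g_0+\kappa\|y\|^2$, so the problem is of the form (Q).

Take also $T\ge r+\sum_{i\le q}c_i$ for all $c\in K_0$. Let $c\in K_0\times\{1\}^{p-q}$. Since $Tt+(-Tt)_+=Tt_+$ and $(g_i-t)_+\ge(g_i)_+-t_+$, we get from (6)

$$F\ge g_0+\sum_{i\le q}c_ig_i+CV+\Big(T-\sum_{i<p}c_i\Big)t_+\ge0 .$$

As $F$ is nondecreasing in $c$, this proves the first inclusion of (5).

Finally, let $c\in E$ and $z\in X$. At $y=v(z)$, $t=0$ we have

$$0\le F=\sum_{i\le q}c_iw_i(z)-s(z).$$

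Since $\pi(X)=Y$, this proves the second inclusion. Q.E.D.

**Corollary.** *For some problem (Q), the set $E$ is not the projection of the solution set of any linear matrix inequality.*

**Proof.** Scheiderer [18] proved that there are compact convex semialgebraic sets with no such representation. Let $K_0$ be an affine copy of one of them inside the simplex $\{c\in R^q_+\mid\sum c_i=1\}$. With the problem of Theorem 6, $K_0$ is obtained from $E$ by a projection followed by intersection with the hyperplane $\sum c_i=1$. Both operations preserve representability. Q.E.D.

We turn to a single coefficient. Take all $d_i=1$, so that $\Lambda$ is the unit simplex, and let $\tau^*$ be the least $\tau$ for which $(\tau,\dots,\tau)$ is exact. An exact vector must dominate some multiplier, and any vector dominating $\bar\lambda$ is exact. Hence

$$1/p\le\tau^*\le1 .$$

For binary programs with a quadratic penalty, finding the optimal weight is known to be NP-hard [19]. In the present continuous setting, with the solution known, it is hard even to tell the two ends of this interval apart.

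### IV.3. Theorem 7 (One coefficient)

*Fix an integer $J\ge1$. Consider problems (Q) with integer data and all $d_i=1$, with $\bar\lambda$ supplied in the input. It is NP-hard to distinguish $\tau^*\le1/(p-1)$ from $\tau^*\ge J/(J+1)$. Hence, for fixed $0<\varepsilon<1$ and large $p$, it is NP-hard to find an exact single coefficient not exceeding $(1-\varepsilon)p\,\tau^*$.*

**Proof.** We reduce from Partition [20]. Given positive integers $w_1,\dots,w_N$, it asks whether $\langle w,\sigma\rangle=0$ for some $\sigma\in\{\pm1\}^N$. Put $\omega=\sum w_j$, $M=4\omega(2N+1)JN$, and

$$\gamma_0(y)=\langle w,y\rangle^2,\qquad\gamma_j(y)=Ny_j^2-\|y\|^2\quad(1\le j\le N).$$

Let $g_0=0$ and $g_1=\|y\|^2$. Let the other $g_i$ be the forms $-J\|y\|^2\pm M\gamma_j$, $0\le j\le N$. Then $p=2N+3$, and we may take $\bar\lambda=e_1$.

Suppose a partition $\sigma$ exists. At $y=\sigma$, $t=-JN$ only the first constraint is violated, and $F=-JN+\tau(J+1)N$. Hence $\tau^*\ge J/(J+1)$.

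Suppose none exists, and let $\|y\|^2=N$. If $|y_j^2-1|\le1/(2\omega)$ for all $j$, then $y$ is within $1/(2\omega)$ of a sign vector in each coordinate. This gives $|\langle w,y\rangle|\ge1/2$ and $\gamma_0\ge1/4$. Otherwise $|\gamma_j|>N/(2\omega)$ for some $j\ge1$. In both cases $\max_j|\gamma_j|\ge1/(4\omega)$.

The smallest of the numbers $g_1(y),\dots,g_p(y)$ is therefore at most $-JN-M/(4\omega)$. Their sum is $N-(2N+2)JN$. After removing the smallest, the other $p-1$ have sum at least

$$N-(2N+1)JN+M/(4\omega)=N>0 .$$

The multiplier with weight $1/(p-1)$ on these indices shows that the inequality in (4) holds at $y$ for $\tau=1/(p-1)$. By homogeneity it holds everywhere, so $\tau^*\le1/(p-1)$.

For the last assertion, choose $J$ with $J/(J+1)>1-\varepsilon$. For large $p$, a coefficient with the stated accuracy is less than $J/(J+1)$ exactly when no partition exists. Q.E.D.

### IV.4. An Example

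Consider

$$\min\ 4y_1y_2+5t\quad\text{subject to}\quad y_1^2-t\le0,\qquad y_2^2-t\le0,\qquad -t\le0 .$$

Here $\Lambda=\{\lambda\ge0\mid\lambda_1+\lambda_2+\lambda_3=5\}$, $k=2$ and $\bar\lambda=(5/2,5/2,0)$. We claim that

$$E=\{c\ge0\mid c_1+c_2+c_3\ge5,\ \ c_1\ge1,\ \ c_2\ge1,\ \ c_1c_2\ge4\}.$$

(a) *Necessity.* The three linear conditions come from $F\ge0$ at $(y_1,y_2,t)=(0,0,-1)$, $(-2,1,1)$ and $(1,-2,1)$. For $t=0$ we have $F=4y_1y_2+c_1y_1^2+c_2y_2^2$, which gives $c_1c_2\ge4$.

(b) *Sufficiency.* The conditions allow a choice of $\mu\in[1,4]$ with $4/c_2\le\mu\le c_1$. Then $\mu+4/\mu\le5$. So the segment from $(\mu,4/\mu,0)$ to $c$ contains a multiplier $\lambda\le c$ with $\lambda_1\lambda_2\ge4$. Therefore $F\ge L(\cdot,\lambda)\ge0$.

The least single coefficient is $2$, while the sup norms of the multipliers range from $5/3$ to $5$. Part of the boundary of $E$ is a hyperbolic cylinder, which involves only two coefficients, as Theorem 2 requires. Under the Mangasarian–Fromovitz condition, two constraints would give $k\le1$, so by II.4 a curved boundary needs at least three.
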